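# A short termination proof for copositivity detection by difference-of-convex decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract** Bomze and Eichfelder showed that their branch-and-bound algorithm decides copositivity in finitely many steps, provided that the subdivision is exhaustive and the minimum of the quadratic form over the standard simplex is not zero. We give a short, self-contained proof. One inequality justifies all three of their tests, and one sign change settles termination for both signs of the minimum. A separate argument removes the exhaustivity assumption, still for a nonzero minimum, if all vertices are inspected and robustification with a positive parameter is retained once applied.

**Keywords** copositive matrix · d.c. decomposition · $\omega$-subdivision

**Mathematics Subject Classification** 15B48 · 90C20 · 90C26

## 1 Preliminaries

### 1.1 Introduction

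Copositivity of a symmetric $n\times n$ matrix $Q$ means that $\mathbf x^\top Q\mathbf x\ge0$ for all $\mathbf x\in\mathbb R^n_+$. Deciding this property is co-NP-complete [8]. Bomze and Eichfelder [1] proposed an algorithm which subdivides the standard simplex and applies three tests to each piece. All three rest on a difference-of-convex decomposition (d.c.d.) of $Q$. One uses a linear program (LP), and the other two use convex quadratic programs (QPs). Their main result [1, Theorem 5.2] says that, under exhaustive subdivision, the algorithm stops with the correct answer unless $Q$ lies on the boundary of the copositive cone.

The proof in [1] justifies the tests separately. For the LP test it passes through a convex maximization problem and an enclosing polytope. Termination then takes two different arguments. For non-copositive $Q$, it uses that the quadratic form is nonnegative at all vertices generated so far. For strictly copositive $Q$, it follows the optimal solution of the LP as the constraint matrix degenerates to rank one.

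The closest other work is that of Bundfuss and Dür [2], extended in [9] and, for tensors, in [3]. We take from it, as does [1], the principle that continuity decides small simplices. Those results do not cover the present algorithm, because they use tests which accept every nonnegative matrix (compare Example 2.2).

Our proof needs no auxiliary maximization problem, no feasibility or perturbation analysis of the LP, and no information on signs at the vertices. Its tools are the triangle and Cauchy–Schwarz inequalities, and it uses no result of [1]. Section 2 reduces the three tests to one inequality, and Section 3 completes the proof. Section 4 is a supplement on termination without exhaustivity, a question raised at the end of [1, Subsection 5.2].

### 1.2 Terminology and the algorithm

Let $\mathbf e$ be the all-ones vector and $\Delta^s=\{\mathbf x\in\mathbb R^n_+:\mathbf e^\top\mathbf x=1\}$, and put
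$$\alpha_Q=\min\{\mathbf x^\top Q\mathbf x:\mathbf x\in\Delta^s\}.$$
A vector $\mathbf x\in\mathbb R^n_+$ is *violating* if $\mathbf x^\top Q\mathbf x<0$. A *subsimplex* is a set $\Delta=\operatorname{conv}(\mathbf w_1,\dots,\mathbf w_n)\subseteq\Delta^s$ with $W=[\mathbf w_1,\dots,\mathbf w_n]$ nonsingular. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm.

Fix any d.c.d. $Q=Q_+-Q_-$ with $Q_\pm$ positive-semidefinite. *Robustification* [1, Subsection 5.1] adds the same nonnegative multiple of $\mathbf e\mathbf e^\top$ to both parts. Thus each test is run with a pair $Q^\tau_\pm=Q_\pm+\tau\mathbf e\mathbf e^\top$, where $\tau\ge0$ is the current shift. We suppress $\tau$ in the notation
$$\langle\mathbf x,\mathbf y\rangle_\pm=\mathbf x^\top Q^\tau_\pm\mathbf y,\qquad |\mathbf x|_\pm=\sqrt{\langle\mathbf x,\mathbf x\rangle_\pm}.$$
Both $|\cdot|_+$ and $|\cdot|_-$ are seminorms.

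**Algorithm 1** ([1], in exact arithmetic). Start with $\mathcal L_0=\{\Delta^s\}$. Loop $l+1$ builds the list $\mathcal L_{l+1}$ by treating each $\Delta\in\mathcal L_l$ as follows.

1. *LP test.* Minimize a linear function subject to $W^\top Q^\tau_+W\mathbf x\ge\mathbf e$, $\mathbf x\in\mathbb R^n_+$. If there is a solution $\bar{\mathbf x}$, put $\mathbf z=W\bar{\mathbf x}$, and discard $\Delta$ if
$$|\mathbf z|_+^2\,|\mathbf w_i|_-^2\le\langle\mathbf z,\mathbf w_i\rangle_+^2\quad\text{for all } i.\tag{1.1}$$
2. *QP tests.* Robustify if necessary, so that all $|\mathbf w_i|_\pm$ are positive. Compute
$$\mu^\pm_\Delta=\min\Big\{|\mathbf v|_+^2:\mathbf v\in\operatorname{conv}\Big(\frac{\mathbf w_1}{|\mathbf w_1|_\pm},\dots,\frac{\mathbf w_n}{|\mathbf w_n|_\pm}\Big)\Big\},\qquad s=\max_i\frac{|\mathbf w_i|_-^2}{|\mathbf w_i|_+^2},\tag{1.2}$$
and minimizers $\mathbf v^\pm_\Delta$. Discard $\Delta$ if $\mu^-_\Delta\ge1$ or $\mu^+_\Delta\ge s$.
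3. *Trial point.* Let $\mathbf v_\Delta$ be whichever of $\mathbf v^\pm_\Delta$ gives the smaller value of $\mathbf v^\top Q\mathbf v$. If it is violating, stop and return it.
4. *Subdivision.* Let $\mathbf p$ be either $\mathbf v_\Delta/\mathbf e^\top\mathbf v_\Delta\in\Delta$ ($\omega$-subdivision) or the midpoint of a longest edge of $\Delta$ (bisection). For each vertex with positive barycentric weight in $\mathbf p$, put on $\mathcal L_{l+1}$ the subsimplex obtained by replacing that vertex with $\mathbf p$. These *successors* cover $\Delta$.

If the loop ends with $\mathcal L_{l+1}=\emptyset$, stop and declare $Q$ copositive.

We denote by $\delta(\mathcal L_l)$ the largest diameter of a member of $\mathcal L_l$.

## 2 One inequality behind the three tests

Given a subsimplex $\Delta$, let $h_\pm$ be the linear functions with $h_\pm(\mathbf w_i)=|\mathbf w_i|_\pm$ for all $i$. By the triangle inequality,
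$$|\mathbf x|_\pm\le h_\pm(\mathbf x)\quad\text{for all }\mathbf x\in\Delta.\tag{2.1}$$
The feasible sets in (1.2) are $\{\mathbf x/h_\pm(\mathbf x):\mathbf x\in\Delta\}$, so
$$\sqrt{\mu^\pm_\Delta}=\min_{\mathbf x\in\Delta}\frac{|\mathbf x|_+}{h_\pm(\mathbf x)}.\tag{2.2}$$
An interpretation of the test $\mu^-_\Delta\ge1$ by vertex interpolation appears after [1, Theorem 2.8], where it is credited to a referee. Interpolating the seminorms lets us treat all three tests together.

**Lemma 2.1** *If $\Delta$ passes any of the three tests, then*
$$h_-(\mathbf x)\le|\mathbf x|_+\quad\text{for all }\mathbf x\in\Delta.\tag{2.3}$$
*Hence a discarded subsimplex contains no violating vector.*

*Proof* If $\mu^-_\Delta\ge1$, then (2.3) follows from (2.2). If $\mu^+_\Delta\ge s$, then the definition of $s$ and (2.2) give $h_-(\mathbf x)\le\sqrt s\,h_+(\mathbf x)\le|\mathbf x|_+$. In the LP test we have $\langle\mathbf z,\mathbf w_i\rangle_+\ge1$, and so $|\mathbf z|_+>0$. Taking square roots and convex combinations in (1.1), and then using Cauchy–Schwarz, we get
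$$|\mathbf z|_+\,h_-(\mathbf x)\le\langle\mathbf z,\mathbf x\rangle_+\le|\mathbf z|_+\,|\mathbf x|_+ .$$
Finally, (2.1) and (2.3) imply $\mathbf x^\top Q\mathbf x=|\mathbf x|_+^2-|\mathbf x|_-^2\ge0$. □

By (2.2), condition (2.3) is equivalent to $\mu^-_\Delta\ge1$. So, for a fixed d.c.d. for which (1.2) is defined, this test accepts every subsimplex accepted by either of the other two.

*Example 2.2* A nonnegative matrix can fail all three tests. Let $Q$ be the $4\times4$ matrix of the permutation $(1\,2)(3\,4)$, with its spectral d.c.d. $Q_\pm=\frac12(I_4\pm Q)$ and $\tau=0$. On $\Delta^s$, the point $\mathbf x=\frac14\mathbf e$ gives $|\mathbf x|_+=\frac12<\frac1{\sqrt2}=h_-(\mathbf x)$.

## 3 Finite termination

We give the two parts of the d.c.d. separate arguments. For $\mathbf x,\mathbf y\in\Delta^s$ and any shift $\tau$,
$$F(\mathbf x,\mathbf y):=\mathbf x^\top Q_+\mathbf x-\mathbf y^\top Q_-\mathbf y=|\mathbf x|_+^2-|\mathbf y|_-^2 .$$
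Put $L=2(\|Q_+\|+\|Q_-\|)$. We have $\mathbf x^\top Q_\pm\mathbf x-\mathbf y^\top Q_\pm\mathbf y=(\mathbf x+\mathbf y)^\top Q_\pm(\mathbf x-\mathbf y)$ and $\|\mathbf x+\mathbf y\|\le2$. Therefore any two values of $F$ on $\Delta\times\Delta$ differ by at most $L\operatorname{diam}\Delta$.

**Lemma 3.1** *If $\Delta$ is subdivided, then $|\mathbf x^\top Q\mathbf x|\le L\operatorname{diam}\Delta$ for all $\mathbf x\in\Delta$.*

*Proof* Since $\mu^-_\Delta<1$, (2.2) gives a point $\mathbf y\in\Delta$ with $|\mathbf y|_+<h_-(\mathbf y)\le\max_i|\mathbf w_i|_-$. The point $\mathbf u=\mathbf v_\Delta/\mathbf e^\top\mathbf v_\Delta\in\Delta$ is not violating. Hence, for some $i$,
$$F(\mathbf y,\mathbf w_i)<0\le F(\mathbf u,\mathbf u).$$
So every value of $F$ on $\Delta\times\Delta$, including $F(\mathbf x,\mathbf x)=\mathbf x^\top Q\mathbf x$, is within $L\operatorname{diam}\Delta$ of zero. □

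This yields [1, Theorem 5.2], together with an explicit threshold.

**Theorem 3.2** *Every answer of Algorithm 1 is correct. If $L\,\delta(\mathcal L_l)<|\alpha_Q|$, the algorithm stops no later than in loop $l+1$. In particular, suppose that $\alpha_Q\ne0$ and that $\delta(\mathcal L_l)\to0$ unless the algorithm stops. Then it stops after finitely many loops with the correct answer.*

*Proof* Let $\mathbf x^*\in\Delta^s$ attain $\alpha_Q$. If $\alpha_Q<0$, then by Lemma 2.1 a subsimplex containing $\mathbf x^*$ is never discarded. Hence every list has such a member, and $Q$ is never declared copositive. The opposite answer is verified in Step 3.

Now let $L\,\delta(\mathcal L_l)<|\alpha_Q|$ and apply Lemma 3.1. If $\alpha_Q>0$, no member of $\mathcal L_l$ is subdivided, so $\mathcal L_{l+1}=\emptyset$. If $\alpha_Q<0$, a member containing $\mathbf x^*$ can be neither discarded nor subdivided, so the algorithm stops in Step 3. □

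The proof applies to every d.c.d., every LP objective and all robustification shifts, and it requires no preprocessing.

## 4 Subdivision without exhaustivity

Exhaustivity is a delicate hypothesis; Dickinson [4] gives counterexamples to several plausible claims about it. We show that it can be dropped under two conventions.

- **(A1)** A parameter $\varepsilon>0$ is fixed. In Step 2 the shift changes from $\tau=0$ to $\tau=\varepsilon$ as soon as some $\mathbf w_i^\top Q_\pm\mathbf w_i<\varepsilon$, and it is then retained for all descendants.
- **(A2)** The vertices of $\Delta^s$ and all bisection midpoints are inspected, and the algorithm stops if one of them is violating.

Vertices created by $\omega$-subdivision are already inspected in Step 3. So, without bisections, (A2) is just a sign test on the diagonal of $Q$.

For concave minimization, convergence of pure $\omega$-subdivision is known [5, 6, 7]. Claim (b) below adapts an idea from that theory [5, 6]: replace the interpolating hyperplane with one obtained from optimality conditions, whose slope stays bounded. The additional difficulty here is that three different subdivision rules may alternate.

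**Theorem 4.1** *Assume (A1), (A2) and $\alpha_Q\neq0$. Then Algorithm 1 stops after finitely many loops with the correct answer, however the choice between $\omega$-subdivision and bisection is made in Step 4. In particular, this holds for pure $\omega$-subdivision.*

*Proof* Correctness follows as in Theorem 3.2. Suppose that the algorithm does not stop. Then there is an infinite chain $\Delta_0\supseteq\Delta_1\supseteq\cdots$ of subdivided simplices, each a successor of the previous one. For $\alpha_Q>0$ this is König's lemma. For $\alpha_Q<0$ we choose the chain so that every $\Delta_k$ contains $\mathbf x^*$. Step $k$ of the chain replaces a vertex $\mathbf r_k$ of $\Delta_k$ with a point $\mathbf p_k$ in which $\mathbf r_k$ has positive weight.

By (A1), after dropping an initial segment, the seminorms used in Step 2 do not depend on $k$, and all vertices satisfy $|\mathbf w|_\pm\ge\sqrt\varepsilon$. This includes every $\mathbf p_k$. Choose $M$ with $|\cdot|_\pm\le M\|\cdot\|$. The interpolants belonging to $\Delta_k$ then satisfy $\sqrt\varepsilon\le h_\pm\le M$ on $\Delta_k$.

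We say that step $k$ has type 1 if it is a bisection, type 2 if it uses $\mathbf v^+_{\Delta_k}$, and type 3 otherwise. Put $\varphi_1=\|\cdot\|^2$, $\varphi_2=|\cdot|_+$ and $\varphi_3=|\cdot|_-$. For $\mathbf x=\sum_it_i\mathbf w_i\in\Delta_k$, written in terms of the vertices of $\Delta_k$, define the interpolation errors
$$g^j_k(\mathbf x)=\sum_it_i\varphi_j(\mathbf w_i)-\varphi_j(\mathbf x).$$
By convexity of $\varphi_j$, we have $g^j_m\le g^j_k$ on $\Delta_m$ for $m\ge k$. We claim that there are constants $c,C>0$ such that

- (a) $g^j_k(\mathbf p_k)\ge c$ whenever step $k$ has type at least $j$;
- (b) $g^j_k(\mathbf x)\le C\|\mathbf x-\mathbf r_k\|$ for all $\mathbf x\in\Delta_k$ whenever step $k$ has type $j$.

*Proof of (a).* There are $\beta,\gamma\in[0,1]$ with $\rho:=\beta\gamma<1$ such that, along the chain,
$$|\mathbf w|_-\le\beta|\mathbf w|_+\ \text{ for all vertices }\mathbf w,\qquad\sqrt{\mu^-_{\Delta_k}}\le\gamma .$$
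Indeed, if $\alpha_Q>0$, take $\beta=\max_{\mathbf x\in\Delta^s}|\mathbf x|_-/|\mathbf x|_+<1$ and $\gamma=1$. If $\alpha_Q<0$, then (A2) allows $\beta=1$, while (2.1) and (2.2) allow $\gamma=|\mathbf x^*|_+/|\mathbf x^*|_-<1$.

Let $\mathbf y^\pm\in\Delta_k$ be the multiples of $\mathbf v^\pm_{\Delta_k}$. They attain the minima in (2.2). Hence
$$|\mathbf y^-|_+\le\gamma h_-(\mathbf y^-)\le\rho h_+(\mathbf y^-),$$
and by minimality also $|\mathbf y^+|_+\le\rho h_+(\mathbf y^+)$. Thus $g^2_k(\mathbf p_k)\ge(1-\rho)\sqrt\varepsilon$ for types 2 and 3.

For type 3, the point $\mathbf p_k=\mathbf y^-$ is a vertex of $\Delta_{k+1}$. So $|\mathbf p_k|_-\le\beta|\mathbf p_k|_+\le\rho h_-(\mathbf p_k)$, which gives $g^3_k(\mathbf p_k)\ge(1-\rho)\sqrt\varepsilon$.

It remains to treat $j=1$. Since $g^1_k(\mathbf x)=\sum_it_i\|\mathbf w_i-\mathbf x\|^2$, we have
$$g^2_k(\mathbf x)\le M\sum_it_i\|\mathbf w_i-\mathbf x\|\le M\sqrt{g^1_k(\mathbf x)},$$
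which settles types 2 and 3. For type 1, Lemma 3.1 gives $g^1_k(\mathbf p_k)=\frac14(\operatorname{diam}\Delta_k)^2\ge\alpha_Q^2/(4L^2)$.

*Proof of (b).* Write $\mathbf r=\mathbf r_k$. For type 1, $\mathbf r$ is an endpoint of a longest edge. If $\mathbf r'$ is the other endpoint, then
$$g^1_k(\mathbf x)=\sum_it_i\|\mathbf w_i-\mathbf r'\|^2-\|\mathbf x-\mathbf r'\|^2\le\|\mathbf r-\mathbf r'\|^2-\|\mathbf x-\mathbf r'\|^2\le2\sqrt2\,\|\mathbf x-\mathbf r\| .$$
For types 2 and 3, let $h$, $\mu$ and $\mathbf v$ be the interpolant, value and minimizer of the QP used. Then $|\mathbf v|_+=\sqrt\mu=|\mathbf p_k|_+/h(\mathbf p_k)\ge\sqrt\varepsilon/M$. The first-order conditions for (1.2) read $\langle\mathbf v,\mathbf w_i\rangle_+\ge\mu\,h(\mathbf w_i)$, with equality at every vertex of positive weight, in particular at $\mathbf r$. Hence, for $\mathbf x\in\Delta_k$,
$$h(\mathbf x)-h(\mathbf r)\le\frac{\langle\mathbf v,\mathbf x-\mathbf r\rangle_+}{\mu}\le\frac{|\mathbf x-\mathbf r|_+}{\sqrt\mu}\le\frac{M^2}{\sqrt\varepsilon}\,\|\mathbf x-\mathbf r\| .$$
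Adding $h(\mathbf r)-\varphi_j(\mathbf x)=\varphi_j(\mathbf r)-\varphi_j(\mathbf x)\le M\|\mathbf x-\mathbf r\|$ proves (b).

*Conclusion.* Let $j$ be the smallest type which occurs infinitely often. After dropping another initial segment, all steps have type at least $j$. If step $k$ has type $j$ and $m\ge k$, then
$$c\le g^j_m(\mathbf p_m)\le g^j_k(\mathbf p_m)\le C\|\mathbf p_m-\mathbf r_k\| .\tag{4.1}$$
By compactness, some ball of diameter less than $c/C$ contains $\mathbf r_k$ for infinitely many steps $k$ of type $j$. From the first of these on, (4.1) shows that no new vertex lies in this ball. So the number of vertices of $\Delta_m$ in the ball never increases, yet it decreases infinitely often. This is a contradiction. □

## 5 Conclusions and outlook

The theorem of Bomze and Eichfelder rests on two facts. On a discarded simplex, a linear function lies between the two seminorms of the d.c.d. On a subdivided simplex, the function $F$ takes both a negative and a nonnegative value. Under (A1) and (A2), exhaustivity is not needed. As in [1], no termination claim is made for $\alpha_Q=0$. It would be interesting to know for which such matrices pure $\omega$-subdivision is finite.
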